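# Adaptive Collaborative Filtering: The Price of Looking Ahead

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the moving horizon approximation for collaborative filtering when it is run in closed loop. A user has one of $K$ types with a known law, and the preferences of the types over a finite catalog are known but arbitrary. Ratings are binary and are flipped with probability $\delta<1/2$, and no item may be repeated. The loss is the expected number of disliked recommendations. We show that the greedy filter loses at most $O(\log K)$ times as much as the optimal filter, plus $O((1-2\delta)^{-2}\log K)$, for every session length. We then show that looking ahead makes the guarantee worse. In the low noise limit, for $K\ge(2H+2)^{27}$, consider the filter that plans optimally $H$ steps ahead. The worst-case ratio of its loss to one plus the optimal loss is of order exactly $(H+1)\log K/\log(H+2)$.**

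## I. Introduction

A collaborative filter that receives feedback has two aims: the user should like the current item, and the rating should improve later recommendations. Much of the theory concerns a single prediction from given ratings (see [1], [3]). Dabeer [5] formulated the sequential problem, whose policies he called adaptive collaborative filters (ACFs). Since the dynamic program is intractable, he adopted a moving horizon approximation: plan optimally for the current step and the next $H$ steps, carry out the first step, and plan again. He identified a rule that, under a condition on the past data, optimizes a low noise exponent of this objective, and he left the infinite horizon problem open. Later works [2], [4], [12] bound the regret of filters designed to explore. They do not say how well the moving horizon filter performs when it runs for a long time.

We answer this question for a user drawn from a known population with $K$ types and arbitrary preferences. One expects that the greedy filter ($H=0$) explores too little and that a larger $H$ repairs this. In the worst case the opposite holds. Up to an additive term, the greedy filter is within a factor $O(\log K)$ of the full dynamic program at every noise level and for every session length. With lookahead $H$, low noise and $K$ at least a fixed power of $H+2$, the factor is of order

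$$\Phi(H,K):=\frac{(H+1)\log K}{\log(H+2)}. \tag{1}$$

We prove matching upper and lower bounds. For $H\ge 32$, our example makes the moving horizon filter worse than the greedy filter itself by a factor of this order.

The reason is as follows. The greedy filter learns slowly only when every unseen item is unlikely to be liked. The ratings of these items are then almost pure noise, so the optimal filter must also struggle. A filter with lookahead will accept an item that is $H$ times less likely to be liked, provided a like would fill its horizon with further likes. Such an item reveals little, and the filter can be led from one such gamble to the next.

The closest earlier work is by Kamble, Fawaz and Silveira [11], who study the same single-user problem without noise. For a discount factor $\beta$, their greedy rules earn fractions $1-\beta$ and $(1-\beta)/(1+\beta)$ of the optimal reward. These fractions vanish for long sessions. The problem is also known as active search. There it is known that a longer lookahead can be arbitrarily better on some instances [8], and that for general priors no efficient policy earns a constant fraction of the optimal reward [10]. Logarithmic guarantees are known for greedy rules that identify a hypothesis or cover a submodular function [6], [9], [14], including a noiseless version that charges only for negative labels [17]. These bound a different cost. We are not aware of an earlier approximation guarantee for the loss studied here. Examples in which lookahead hurts or fails are known in game search [13] and in control [15]; our result gives the exact order of the harm in this problem.

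We borrow three ideas: the entropy budget of Russo and Van Roy [16], the scale-by-scale comparison with the optimum of Feige, Lovász and Tetali [7], and an interchange argument from [11].

Our setting differs from [5] in that the catalog is finite, users come in sessions, and the population is known. For the greedy filter we remove the last assumption in the long run. We do not treat exploration by one user on behalf of another, and our lower bound needs sufficiently small noise.

Section II gives the model. Section III states and proves the main results, and Section IV concludes. Three lemmas are proved in the appendices.

## II. Data Model and Problem Formulation

There is a finite catalog of items. The user has a hidden type $\theta\in\{1,\dots,K\}$ with law $p$, where $K\ge2$. An arbitrary binary matrix $A$ gives the preferences: item $n$ is *liked* if $X_n:=A(\theta,n)=1$. The ratings $Y_n$ are obtained by flipping the $X_n$ independently with probability $\delta\in[0,1/2)$. We put $\epsilon=1-2\delta$. We regard all the $Y_n$ as drawn in advance, so that different filters can be run on the same ratings.

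In a session of length $T$, an ACF recommends distinct items $N_1,\dots,N_T$ and sees $Y_{N_t}$ after step $t$. A *history* $s$ is a list of items and their ratings that has positive probability, and $|s|$ is its length. Except in Corollary 1, the filter knows $p$, $A$ and $\delta$. The loss of a filter $\pi$ is

$$\mathcal L_T(\pi)=\sum_{t=1}^T E[1-X_{N_t}].$$

The minimum $\mathcal L_T^*$ over all causal filters is attained by a deterministic one. If every type likes at least $T$ items, a filter that knows $\theta$ has zero loss.

The expected sum of the ratings is $(1-\delta)T-\epsilon\mathcal L_T(\pi)$. So if independent users are served one after another, the long run time average of the ratings is $1-\delta-\epsilon\mathcal L_T(\pi)/T$.

**Remark:** Only the number of distinct preference vectors matters. For example, suppose there are $M$ items with known feature vectors in $\mathbb R^r$, and the user likes those in a random halfspace through the origin, with any law. Then Sauer's lemma gives $\log K\le r\log(M+1)$.

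Logarithms are natural, and $c,C$ denote positive universal constants.

## III. Main Results

Section III-A defines the filter and Section III-B states the results. Sections III-C, III-D and III-E contain the proofs.

### A. The Moving Horizon ACF

For a history $s$, let $q_n(s)=P(X_n=1\mid s)$, and let $q^*(s)$ be its maximum over the unseen items. A *$j$-step plan* from $s$ is a decision tree that makes $j$ further recommendations. Its *value* is the conditional expectation of the number of liked items among them. Let $V_j(s)$ be the largest value, with $V_0=0$.

At every step, the filter $\mathrm{MH}(H)$ recommends the first item of an $(H+1)$-step plan of value $V_{H+1}(s)$. Ties may be broken in any way. The filter $\mathrm{MH}(0)$ is the greedy filter. We assume that the catalog has at least $T+H$ items. The results are unchanged if the lookahead is cut off at the end of the session.

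### B. Performance in Closed Loop

**Proposition 1:** For the model in Section II, the following hold for every tie-breaking rule.

1) For all $p$, $A$, $T$, $H$ and $\delta<1/2$,
$$\mathcal L_T(\mathrm{MH}(H))\le C(1+\epsilon H)\,(\mathcal L_T^*+\epsilon^{-2})\log K. \tag{2}$$
If also $\delta\le 1/(4H+4)$ and $K\ge H+2$, then
$$\mathcal L_T(\mathrm{MH}(H))\le C\,\Phi(H,K)\,(\mathcal L_T^*+1). \tag{3}$$

2) For every $H\ge0$ and $K\ge(2H+2)^{27}$, there are a population with at most $K$ types, a session length $T$ and a $\delta_0>0$ such that every type likes at least $T$ items and, for all $\delta\le\delta_0$,
$$\mathcal L_T(\mathrm{MH}(H))\ge c\,\Phi(H,K)\,(\mathcal L_T^*+1). \tag{4}$$
If $H\ge32$, then (4) also holds with $\mathcal L_T(\mathrm{MH}(0))$ in place of $\mathcal L_T^*$.

The constants do not depend on $T$ or on the size of the catalog. Taking $H=0$ shows that the factor $\log K$ is tight for the greedy filter.

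The greedy guarantee can also be reached without knowing the model.

**Corollary 1:** Suppose that users with independent types of law $p$ are served one after another from the same catalog, for $T$ steps each. No ACF has a long run average rating above $1-\delta-\epsilon\mathcal L_T^*/T$. There is an ACF that uses none of $p,A,K,\delta$ and whose long run average rating is at least
$$1-\delta-C\epsilon\,(\mathcal L_T^*+\epsilon^{-2})\,\frac{\log K}{T}.$$

### C. The Upper Bound

Fix an optimal deterministic filter $\pi^*$. Let $Z$ be the number of disliked items it recommends in $T$ steps when it is run on the ratings $Y$. Thus $E[Z]=\mathcal L_T^*$. We run $\mathrm{MH}(H)$ on the same ratings and ask what its history reveals about $Z$. Put $\Gamma=1+\epsilon H$.

**Lemma 1:** Let $s$ be a history and $k$ an integer with $\epsilon^{-2}\le k\le T-|s|$. If $\epsilon^2k\,q^*(s)\le1/64$, then $P(Z\ge k/2\mid s)\ge3/4$.

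*Proof:* See Appendix I.

**Lemma 2:** Suppose that at history $s$, $\mathrm{MH}(H)$ recommends an item that is liked with conditional probability $q$. Let $k$ be an integer with $\epsilon^{-2}\le k\le T-H-|s|$. If $\epsilon^2kq\le1/(200\Gamma)$, then $P(Z\ge k/2\mid s)\ge1/2$.

*Proof:* See Appendix II.

**The information budget:** Let $\mathcal F_t$ describe the first $t$ steps of $\mathrm{MH}(H)$, and let $q_t$ be the posterior probability that $N_t$ is liked when it is chosen. Given the past and $N_t$, the mutual information between $\theta$ and the new rating is $I(q_t)$, where

$$I(q)=h_2(\delta+\epsilon q)-h_2(\delta)$$

and $h_2$ is the binary entropy. The posterior entropy of $\theta$ always lies in $[0,\log K]$, and step $t$ lowers it by $I(q_t)$ on average. Hence for every stopping time $\tau$,

$$E\Big[\sum_{t>\tau}I(q_t)\,\Big|\,\mathcal F_\tau\Big]\le\log K. \tag{5}$$

Put $q_0=1/(400\Gamma)$ and $\Lambda=1/I(q_0)$. The function $I$ is concave and $I(0)=I(1)=0$. Therefore

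$$1-q\le\Lambda I(q)\ \text{ for } q\ge q_0,\qquad q/q_0\le\Lambda I(q)\ \text{ for } q\le q_0. \tag{6}$$

**Counting the steps:** The loss is $E\sum_t(1-q_t)$. Define $u_t=2q_0/(\epsilon^2q_t)$, which may be infinite, and $\ell_t=T-H-t+1$. We divide the steps into three classes.

The first class has $q_t\ge q_0$. By (5) and (6), it contributes at most $\Lambda\log K$.

The second class has $\ell_t<2\epsilon^{-2}$. It contains at most $H+2\epsilon^{-2}$ steps.

Every other step has $\min\{u_t,\ell_t\}\ge2\epsilon^{-2}$. Its *scale* is the power of two $k$ with $k\le\min\{u_t,\ell_t\}<2k$. Then $k\ge\epsilon^{-2}$, and Lemma 2 gives $P(Z\ge k/2\mid\mathcal F_{t-1})\ge1/2$.

Let $\tau_k$ be the first time $t$ at which $P(Z\ge k/2\mid\mathcal F_t)\ge1/2$. All steps of scale $k$ come after $\tau_k$, and

$$P(\tau_k<T)\le2P(Z\ge k/2). \tag{7}$$

At most $k$ steps of scale $k$ have $\ell_t<2k$. The others have $u_t<2k$, so that $q_0/(\epsilon^2k)<q_t<q_0$. For these, (6) gives $I(q_t)\ge1/(\epsilon^2k\Lambda)$. By (5) and (7), the expected number of steps of scale $k$ is at most

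$$2P(Z\ge k/2)\,k\,(1+\epsilon^2\Lambda\log K).$$

The powers of two $k$ with $1\le k\le2Z$ sum to at most $4Z$. Adding the three classes, we get

$$\mathcal L_T(\mathrm{MH}(H))\le(1+8\epsilon^2\mathcal L_T^*)\Lambda\log K+8\mathcal L_T^*+H+2\epsilon^{-2}. \tag{8}$$

Pinsker's inequality gives $I(q)\ge2\epsilon^2q(1-q)$, so $\Lambda\le400\Gamma/\epsilon^2$. Since $H\le\Gamma/\epsilon^2$, the bound (2) follows.

**Low noise regime:** Let $\delta\le1/(4H+4)$. Then $\epsilon\ge1/2$ and $\delta+\epsilon q_0\le1/(3H+3)$. On $(0,1/(3H+3)]$ the derivative of $h_2$ is at least $\log(H+2)$. Hence $I(q_0)\ge\epsilon q_0\log(H+2)$, which gives $\Lambda\le800(H+1)/\log(H+2)$. If $K\ge H+2$, then $\Phi(H,K)\ge H+1$, and (3) follows from (8).

**Remark:** The filter entered the proof only through Lemma 2. If a filter always recommends an item with $q_n(s)\ge q^*(s)/2$, then Lemma 1 yields the conclusion of Lemma 2 with $H=0$. Such a filter therefore obeys (2) with $H=0$. So lookahead of any depth is safe when its first move is restricted to these items.

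### D. The Lower Bound

**The population:** Let $h=H+1$, let $d\ge1$ be an integer, and set

$$g=256h^2,\qquad B=8h^3,\qquad J=dB,\qquad m=32hd,\qquad T=J+m+H.$$

A type is a tuple $(U,U',z_1,\dots,z_J)$. The coordinates $U,U'$ are uniform on $\{1,\dots,g\}$ and independent of each other and of $z$. We call $z_j$ the length of *chain* $j$.

To draw $z$, choose $d$ of the $J$ chains uniformly and call them *live*. The other chains have length $0$. Give the live chains independent geometric lengths with $P(z_j>i)=(1-\frac1{4h})^i$ for $i\ge0$, so that the mean is $4h$. Finally, condition on $\sum_jz_j\le m$.

There are three kinds of items.

- For each $u$ there is one *gate*, which is liked if and only if $U=u$.
- For each pair $(u,u')$ there are $T+H$ *prizes*, which are liked if and only if $(U,U')=(u,u')$.
- Chain $j$ has $m$ items, and its $i$th item is liked if and only if $z_j\ge i$.

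The number of types is

$$g^2\binom Jd\binom md\le g^2(eB)^d(32eh)^d\le(2h)^{16+11d}.$$

We take the largest $d$ with $(2h)^{16+11d}\le K$. Since $K\ge(2h)^{27}$, we have $d\ge1$ and $d\ge\log K/(38\log(2h))$. In particular,

$$dh\ge\Phi(H,K)/76. \tag{9}$$

**The optimal and greedy filters:** First let $\delta=0$. Consider the filter that tries gates until it finds $U$, then tries prizes $(U,u')$ until it finds $U'$, and then recommends only liked prizes. Its loss is at most $g-1$.

If $H\ge32$, the greedy filter does exactly this. Indeed, an item of an untouched chain is liked with probability at most $1/B$, and $1/B<1/g$.

**The moving horizon filter:** A chain is *opened* once one of its items has been recommended. It is *closed* once one of its items has been disliked, and *active* if it is opened but not closed. We call a history *regular* if

- it contains only chain items, and the items seen in each chain form an initial segment;
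- at most one chain is active;
- fewer than $J/2$ chains are opened, fewer than $d/2$ of these are live, and there are at most $m/2$ likes.

The empty history is regular.

**Lemma 3:** Let $\delta=0$ and let $s$ be regular. If a chain is active, then every optimal $h$-step plan from $s$ starts with the next item of that chain. Otherwise, every optimal $h$-step plan starts with the first item of an unopened chain.

*Proof:* See Appendix III.

Thus, while its history is regular, $\mathrm{MH}(H)$ opens chains one at a time and follows each until the first dislike. If the history stops being regular, extend the order of opening arbitrarily.

Whether successive chains are live is distributed as in sampling without replacement. Among the first $J/8=dh^3$ chains, the expected number of live ones is $d/8$. So with probability at least $3/4$, fewer than $d/2$ of them are live. Also, $\sum_jz_j$ has mean $m/8$ before the conditioning, so it is at most $m/2$ with probability at least $3/4$. The conditioning only increases this probability.

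When both events occur, the history stays regular until all these chains are closed. This takes at most $J/8+m/2\le T-H$ steps, and each chain yields a dislike. Hence, for every tie-breaking rule,

$$\mathcal L_T(\mathrm{MH}(H))\ge dh^3/2. \tag{10}$$

**Low noise regime:** There are finitely many histories and plans. At a history that has positive probability for $\delta=0$, the value of each plan is continuous in $\delta$. So for small $\delta$, any item that $\mathrm{MH}(H)$ or $\mathrm{MH}(0)$ may choose at such a history is one it may also choose for $\delta=0$.

With probability $(1-\delta)^T$, no observed rating is flipped. Thus for some $\delta_0>0$ and all $\delta\le\delta_0$, the loss of $\mathrm{MH}(H)$ is at least $dh^3/3$, while $\mathcal L_T^*\le g$. If $H\ge32$, the greedy loss is also at most $g$. Since $g+1\le257h^2$, Part 2 follows from (9).

### E. An Unknown Population

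We now prove Corollary 1. Given $p$, $A$ and $\delta$, the data of earlier users are independent of the current user. Hence every ACF has loss at least $\mathcal L_T^*$ per user, which proves the first claim.

For the second claim, call a user a *tester* if his index is a perfect square. Give each tester a uniformly random sequence of $T$ distinct items. For any other user with history $s$ and any unseen item $n$, consider the past testers who produced the history $s$ and were then shown $n$. Recommend the item with the largest fraction of ratings 1 among these testers, counting an empty fraction as 0.

By the law of large numbers, each of these finitely many fractions converges almost surely to $\delta+\epsilon q_n(s)$. So the probability that the rule applied to the $i$th non-tester is a greedy rule tends to one. That rule is independent of his type and noise, so his loss is at most the right side of (2) with $H=0$, plus $o(1)$. Testers form a vanishing fraction of the users, and the claim follows. We make no claim about the rate of convergence.

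## IV. Conclusion

We analyzed the moving horizon approximation in closed loop, for a user from a known population with $K$ types and a catalog without repetition. Up to an additive term, the greedy filter is within a logarithmic factor of the optimum at every noise level. In the low noise regime, with $K$ at least a fixed power of $H+2$, lookahead $H$ multiplies the worst-case factor by a quantity of order $(H+1)/\log(H+2)$. Restricting the first move to nearly greedy items removes this penalty. It remains open to find the exact dependence on $H$ at a fixed noise level, and to decide whether an efficient filter can improve on the factor $\log K$.

## Appendix I: Proof of Lemma 1

Condition on $s$ and write $q=q^*(s)$. The filter $\pi^*$ recommends at least $T-|s|\ge k$ items outside $s$. Let $G$ be the number of liked items among the first $k$ of these. Then $Z\ge k-G$.

Let $P$ be the joint law of $\theta$ and the ratings of these $k$ items. Define another law $Q$, under which $\theta$ has the same posterior but the ratings outside $s$ are i.i.d. Bernoulli$(\delta)$ and independent of $\theta$. Under $Q$ the $k$ items are independent of $\theta$, so $E_Q[G]\le kq$. Since $\epsilon^2k\ge1$, we have $q\le1/64$. Therefore

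$$Q(G>k/2)\le2q\le1/32.$$

Given $\theta$, the two laws differ only in the ratings of liked items.

If $\delta<1/4$, couple them so that they agree until the first liked item is recommended. Their total variation distance is then at most
$$Q(G\ge1)\le kq\le4\epsilon^2kq\le1/16.$$

If $\delta\ge1/4$, the chain rule for relative entropy gives
$$D(Q\|P)=D\big(\mathrm{Ber}(\delta)\,\|\,\mathrm{Ber}(1-\delta)\big)\,E_Q[G]\le\frac{\epsilon^2kq}{\delta(1-\delta)}\le\frac1{12}.$$
By Pinsker's inequality, the distance is at most $24^{-1/2}<0.21$.

In both cases $P(G>k/2)\le1/32+0.21<1/4$, which proves the lemma.

## Appendix II: Proof of Lemma 2

Take an optimal $(H+1)$-step plan whose first item $a$ is the one recommended. Form a randomized $H$-step plan as follows: omit $a$, replace its rating by an independent Bernoulli$(\delta)$ variable, and follow the rest of the plan.

The substitute rating can be coupled with $Y_a$ so that they differ with probability $\epsilon q$. Omitting $a$ costs $q$, and a disagreement costs at most $H$. Hence

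$$V_{H+1}(s)\le V_H(s)+\Gamma q. \tag{12}$$

Now run an optimal $H$-step plan from $s$, and let $s'$ be the resulting random history. Appending one greedy step shows that

$$V_{H+1}(s)\ge V_H(s)+E[q^*(s')\mid s].$$

With (12) and Markov's inequality, this gives $q^*(s')\le3\Gamma q$ with conditional probability at least $2/3$. On that event $\epsilon^2kq^*(s')\le3/200<1/64$, and also $k\le T-|s'|$. So Lemma 1 applies at $s'$. Averaging over $s'$ gives $P(Z\ge k/2\mid s)\ge\frac23\cdot\frac34=\frac12$.

## Appendix III: Proof of Lemma 3

All probabilities are conditional on the regular history $s$. Put $\eta=1/(4h^2)$. We first record four facts.

(a) Each unopened chain is live with the same probability $\lambda$, and $1/(2B)\le\lambda\le2/B$. This is because between $d/2$ and $d$ live chains remain among between $J/2$ and $J$ unopened ones.

(b) Every unseen item outside the active chain is liked with probability at most $\max\{1/g,2/B\}\le\eta$. This remains true if we also condition on the length of the active chain. It remains true for the other items if we condition on a gate being liked. It remains true for items outside an unopened chain $j$ if we condition on $j$ being live.

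(c) Let $r$ be the number of unseen liked items in the active chain, or in an unopened chain conditioned to be live. Then $P(r\ge h)\ge1/2$.

To see this, drop the conditioning on $\sum_jz_j\le m$. Then $P(r\ge h)\ge(1-\frac1{4h})^h\ge3/4$. The number of unseen liked chain items has mean at most $4hd=m/8$, so $\sum_jz_j>m$ has probability at most $1/4$. Restoring the conditioning leaves a probability of at least $1/2$.

(d) The *null path* of a plan is the sequence of items it recommends when it sees only dislikes. If a plan has at most $h$ steps and each item on its null path is liked with probability at most $\eta$, then its value is at most $h\cdot h\eta=1/4$. Indeed, it finds a like only if some item on its null path is liked.

**Step 1: If a chain is active, the first item lies in it.** Following this chain in order has value at least $E[\min\{r,h\}]$.

A plan that starts elsewhere finds at most $\min\{r,h-1\}$ likes in this chain. Given $r$, the ratings in this chain are determined. So by (b) and the argument for (d), the plan finds at most $1/4$ likes outside the chain on average. By (c), its value is at most
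$$E[\min\{r,h-1\}]+\tfrac14\le E[\min\{r,h\}]-\tfrac14.$$
It is therefore not optimal.

**Step 2: If no chain is active, the first item lies in an unopened chain.** Consider a plan that starts with an item $a$. Its continuation after a dislike is itself an $H$-step plan from $s$. So its value is at most

$$V_H(s)+q_a(s)\big(1+V_H(s,\ a\text{ liked})\big). \tag{13}$$

The second term is $0$ for an item of a closed chain, and at most $h/g^2$ for a prize. For a gate it is at most $5/(4g)$, by (b) and (d). In each case (13) is at most $V_H(s)+2/g$.

Now let $\sigma$ be an optimal $H$-step plan, and let $j$ be an unopened chain that its null path avoids. Recommend the first item of chain $j$. If it is liked, continue along the chain. Otherwise run $\sigma$, skipping this item if $\sigma$ asks for it.

If $j$ is live, this plan finds at least $h/2$ likes on average, by (c). On the same event $\sigma$ would have found at most $1/4$ on average, by (b) and (d). So the value of this plan is at least

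$$V_H(s)+\lambda\Big(\frac h2-\frac14\Big)\ge V_H(s)+\frac{h}{8B}=V_H(s)+\frac4g.$$

This exceeds $V_H(s)+2/g$, which proves the step.

**Step 3: No item of a chain is skipped.** Let $j$ be the active chain, or an unopened chain if none is active. Let $b$ be its first unseen item, and suppose that an $h$-step plan $\sigma$ starts with a later item $a$ of chain $j$. We construct a strictly better plan $\sigma'$.

The plan $\sigma'$ recommends $b$ and then runs $\sigma$, stopping after $h$ recommendations in all. It skips $b$ if $\sigma$ asks for it. If $b$ is disliked, then so is $a$, and $\sigma'$ skips $a$ too. Skipped items have known ratings, which are passed to $\sigma$.

For every type, $\sigma'$ finds at least as many likes as $\sigma$. If $b$ is disliked, it recommends every item of $\sigma$ except the disliked item $a$. If $b$ is liked, it either recommends the same items as $\sigma$, or it replaces the last of them by $b$.

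It remains to find a type of positive probability for which $\sigma'$ finds more. Choose $U$ different from the index $u$ of every gate and prize on the null path of $\sigma$. More than $J/2-h\ge d+1$ unopened chains avoid this path, so we may place the remaining live chains among them, each with length one. The total length then stays below $m$. There are two cases.

- Suppose $b$ is not on the null path. Let $b$ be the only unseen liked item of chain $j$, counting $j$ among the live chains. Then $\sigma$ finds no like and $\sigma'$ finds one.
- Suppose $b$ is on the null path. Let $b$ be disliked. Then $\sigma$ finds no like, while $\sigma'$ skips both $a$ and $b$ and has a spare step. We let it use this step on the first item of a fixed unopened chain that avoids the null path, and we take that chain to be live. Then $\sigma'$ finds one like.

So $\sigma$ is not optimal. Steps 1, 2 and 3 prove the lemma.
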